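# A Multivariate Müntz Theorem for Difference of log-sum-exp Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of hidden weights make difference of log-sum-exp (DLSE) networks universal approximators when only the biases are trained. A set $A\subset\mathbb R^n$ fails to be universal if and only if it lies within bounded distance of finitely many graphs of differences of Lipschitz convex functions. The criterion is the same at every temperature, including zero, and for both uniform and $L^1$ approximation. After a logarithmic change of variables, it solves the Müntz problem for ratios of posynomials in any number of variables. We also give a quantitative form, valid whenever the temperature does not exceed the required accuracy: for every weight set, finite or infinite, one geometric index determines the approximation power on Lipschitz functions up to a factor polynomial in $n$. As an application, $K$ suitably scaled random weights attain the order $K^{-1/n}$, which no fixed set of $K$ weights can improve.

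## I. Introduction

### A. Motivation

Calafiore, Gaubert and Possieri [1] introduced DLSE networks as surrogate models whose difference-of-convex (DC) form can be exploited in optimization-based design. They proved that these networks approximate every continuous function on a compact convex set, and that rational weights suffice. From this they deduced that subtraction-free expressions are universal approximators.

Their theorem lets the weights and the temperature depend on the target, and fitting the weights is a nonconvex problem. If the weights are fixed beforehand, fitting the biases to a given uniform accuracy is a linear feasibility problem (Section VI). The weights may also be restricted by quantization or, since they are the exponents of a posynomial model, by physical considerations. One therefore wants to know which restrictions preserve universality, and how much accuracy a given set of weights can deliver.

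### B. Contribution

We answer these questions for arbitrary sets $A\subset\mathbb R^n$.

Theorem 1 shows that there is exactly one obstruction to universality: $A$ stays within bounded distance of finitely many DC hypersurfaces. The condition depends on curvature as well as on size. Some arbitrarily sparse sequences are universal, while the boundary of a convex set never is. The curve $(t,\sqrt t\,\sin t^{1/4})$ is universal, and the curve $(t,\sqrt t\,\sin t^{1/5})$ is not.

Theorem 2 gives upper and lower bounds, matching up to a factor that depends only on $n$, for the largest Lipschitz class that the weights in $A$ approximate to a given accuracy.

The proofs have two main steps. If a function cannot be approximated, duality produces a convex function *of the weights* that bends sharply at every point of $A$. Conversely, such a function lets us pull apart the linear regions of any max-affine network, and a volume count shows that these regions cannot all be small.

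### C. Related work

The convex LSE networks were studied in [2]. At temperature zero, DLSE networks become the differences of maxout units of [3]. For ordinary shallow architectures the known obstruction is algebraic: ridge functions with directions in $A$ span a dense subspace exactly when no nonzero homogeneous polynomial vanishes on $A$ [4]. Universality with random weights and trained biases is proved for other architectures in [5].

In one variable, Somorjai [6] proved that ratios of Müntz polynomials are dense when the exponents tend to infinity. The sufficiency part of Theorem 1 for $n=1$ is essentially his result. Bak [7] obtained rates under gap conditions. Bak and Newman [8] showed that, if signed coefficients are allowed, any infinite set of nonnegative exponents suffices. In several variables, Müntz-type theorems are known under structural assumptions on the exponents; see [9] for linear spans, [10] for ratios, and the survey [11]. We know of no earlier necessary and sufficient condition for ratios of posynomials when $n\ge2$.

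Several tools are borrowed. Zajíček [12] proved that the nondifferentiability points of a convex function are covered by countably many DC hypersurfaces, and Lemmas 1 and 2 are quantitative versions of his constructions. The linearization in Lemma 3 is classical in rational approximation [13]. The integral inequality in Lemma 4 is a standard property of log-concave densities; see, e.g., [14]. Lemma 5 is in the spirit of the estimates on singular sets of convex functions in [15]. We prove all of these lemmas below.

## II. Notation and technical preliminaries

Let $\Omega\doteq[-1,1]^n$, and let $\mu$ be Lebesgue measure on $\mathbb R^n$, normalized so that $\mu(\Omega)=1$. Unless stated otherwise, inputs $x$ are measured in $\|\cdot\|_\infty$ and weights $a$ in $\|\cdot\|_1$. The coordinate vectors are $e_1,\dots,e_n$, and $A\subset\mathbb R^n$ is a nonempty set.

### A. Log-Sum-Exp functions with prescribed weights

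For $T>0$, the class $\mathrm{LSE}_T(A)$ consists of the functions
$$g_T(x)=T\log\sum_{k=1}^K\exp\frac{\langle a_k,x\rangle+\beta_k}{T},\qquad K\ge1,\quad a_k\in A,\quad \beta_k\in\mathbb R .$$
For $T=0$ it consists of the functions $g_0(x)=\max_k(\langle a_k,x\rangle+\beta_k)$. All these functions are convex and, for equal parameters,
$$g_0\le g_T\le g_0+T\log K. \tag{1}$$
We set $\mathrm{DLSE}_T(A)\doteq\{g-h: g,h\in \mathrm{LSE}_T(A)\}$. For $c>0$, the substitution $x\mapsto x_0+cx$ maps $\mathrm{DLSE}_T(A)$ onto $\mathrm{DLSE}_T(cA)$.

**Definition 1.** The set $A$ is *universal* if $\mathrm{DLSE}_T(A)$ is dense in $C(\mathcal K)$ for every $T\ge0$ and every compact $\mathcal K\subset\mathbb R^n$.

### B. Thin sets and the bending radius

**Definition 2.** A *DC hypersurface* is a set
$$\{z+(G_1(z)-G_2(z))\,e:\ z\in e^\perp\},$$
where $e$ is a Euclidean unit vector and $G_1,G_2:e^\perp\to\mathbb R$ are convex and globally Lipschitz. A set is *thin* if it lies within bounded distance of a finite union of DC hypersurfaces.

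For $n=1$, thin means bounded. For $n=2$, a DC hypersurface is a rotated graph of a Lipschitz function whose derivative has finite total variation. Dilations preserve thinness.

Let $\mathcal V$ be the class of convex functions $v:\mathbb R^n\to\mathbb R$ with $|v(a)-v(b)|\le\|a-b\|_1$. Their subdifferentials $\partial v(a)$ lie in $\Omega$. The *kink* of $v$ at $a$ is the $\|\cdot\|_\infty$-diameter of $\partial v(a)$. For $r>0$, put
$$\Delta_i^rv(a)\doteq v(a+re_i)+v(a-re_i)-2v(a),\qquad \Delta^rv\doteq\max_i\Delta_i^rv .$$

**Definition 3.** The *bending radius* of $A$ at level $\varepsilon>0$ is
$$\rho(A,\varepsilon)\doteq\inf\{r>0:\ \text{some }v\in\mathcal V\text{ satisfies }\Delta^rv\ge\varepsilon\text{ on }A\},$$
with $\inf\emptyset=\infty$.

By convexity, $\Delta^{cr}v\ge c\,\Delta^rv$ for $c\ge1$. This inequality and the rescaling $v\mapsto c\,v(\cdot/c)$ give
$$\rho(A,\varepsilon)\le\rho(A,c\varepsilon)\le c\,\rho(A,\varepsilon)\quad(c\ge1),\qquad \rho(cA,c\varepsilon)=c\,\rho(A,\varepsilon)\quad(c>0). \tag{2}$$

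## III. A characterization of universal weight sets

### A. Preliminary: thin sets and convex functions

We first show that $A$ is thin exactly when its bending radius is finite.

**Lemma 1.** *Let $\Gamma$ be a finite union of DC hypersurfaces. There are $\kappa>0$ and $v\in\mathcal V$ with kink at least $\kappa$ at every point of $\Gamma$. If $A$ lies within distance $R$ of $\Gamma$, then $\rho(A,\varepsilon)\le(\varepsilon+4R)/\kappa$.*

*Proof.* For one hypersurface, consider the Lipschitz convex function
$$z+te\mapsto\max\{t+G_2(z),\,G_1(z)\}.$$
On the hypersurface both terms are active, so there are subgradients $p,q$ with $\langle p-q,e\rangle=1$. Summing these functions over the hypersurfaces and dividing by a Lipschitz constant gives $v$ and $\kappa$.

If $p,q\in\partial v(b)$, then $\Delta_i^rv(b)\ge r|p_i-q_i|$. Thus $\Delta^rv\ge\kappa r$ on $\Gamma$, and $\Delta^rv\ge\kappa r-4R$ on $A$. ∎

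**Lemma 2.** *Let $v\in\mathcal V$ satisfy $\Delta^rv\ge\varepsilon$ on $A$, and put $\delta\doteq\varepsilon/(2r)$. There exist $\tilde v\in\mathcal V$ and at most $2n/\delta$ DC hypersurfaces, each with $e$ a coordinate vector and with $G_1,G_2$ of Lipschitz constant at most $1/\delta$, with the following property. Every $a\in A$ can be moved by at most $r$, along the axis $e$ of one of these hypersurfaces, to a point $a^*$ of that hypersurface at which $\tilde v$ has kink at least $\delta/n$.*

*Proof.* For a fixed $i$, write $a=(a_i,a')$. For $k\in\mathbb Z$, define
$$w_{ik}(a')\doteq\inf_{t\in\mathbb R}\big(v(t,a')-k\delta t\big).$$
This function is either identically $-\infty$, or finite, convex and $1$-Lipschitz. Let $J_i$ be the set of $k$ for which it is finite. Then $|k\delta|\le1$ for $k\in J_i$. Put
$$v_i(a)\doteq\max_{k\in J_i}\big(k\delta a_i+w_{ik}(a')\big),\qquad \tilde v\doteq\frac1n\sum_{i=1}^nv_i,$$
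with $v_i=0$ if $J_i$ is empty. These functions belong to $\mathcal V$. The hypersurfaces are
$$\Gamma_{ik}\doteq\{a:\ a_i=(w_{ik}(a')-w_{i,k+1}(a'))/\delta\},\qquad k,\,k+1\in J_i .$$

Given $a\in A$, choose $i$ with $\Delta_i^rv(a)\ge\varepsilon$, and let $\varphi(t)\doteq v(t,a')$. The chord slopes of $\varphi$ on $[a_i-r,a_i]$ and on $[a_i,a_i+r]$ differ by at least $2\delta$. Hence two consecutive multiples $k\delta$ and $(k+1)\delta$ lie between them. The function $\varphi$ has supporting lines with these two slopes, and both touch its graph over $[a_i-r,a_i+r]$. The two lines cross at some $t^*$ between the touching points. Thus $a^*\doteq(t^*,a')\in\Gamma_{ik}$ and $|t^*-a_i|\le r$.

The sequence
$$j\mapsto j\delta t^*+w_{ij}(a')=\inf_t\big(\varphi(t)+j\delta(t^*-t)\big)$$
is concave and takes equal values at $k$ and $k+1$. Both indices are therefore active in $v_i(a^*)$. So $v_i$ has two subgradients at $a^*$ whose $i$th entries differ by $\delta$, and $\tilde v$ has kink at least $\delta/n$ there. ∎

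### B. Approximation by duality

Put $\theta_T(\varepsilon)\doteq2T\log\cosh(\varepsilon/T)$ for $T>0$, and $\theta_0(\varepsilon)\doteq\varepsilon$.

**Lemma 3.** *Let $A$ be finite, let $T,\varepsilon,L>0$, and let $f:\Omega\to\mathbb R$ be $L$-Lipschitz. Either some $d\in\mathrm{DLSE}_T(A)$ satisfies $|d-f|<\varepsilon$ on $\Omega$, or some $v\in\mathcal V$ satisfies $\Delta^{\sqrt nL}v\ge\theta_T(\varepsilon)$ on $A$.*

*Proof.* Write $E_a(x)\doteq e^{\langle a,x\rangle/T}$, and let $P,Q$ range over the nonnegative linear combinations of the $E_a$, $a\in A$. The pairs
$$\big(P-e^{(f-\varepsilon)/T}Q,\ \ e^{(f+\varepsilon)/T}Q-P\big)$$
form a convex cone in $C(\Omega)^2$. If both entries of some pair are strictly positive, then $P,Q>0$, and $d=T\log P-T\log Q$ gives the first alternative.

Otherwise, the cone is disjoint from the open cone of strictly positive pairs. By the Hahn–Banach and Riesz theorems, there is a nonzero pair $(\pi_1,\pi_2)$ of finite nonnegative measures on $\Omega$ that is nonpositive on the cone. Testing with $(P,Q)=(E_a,0)$ and $(0,E_a)$ gives, for all $a\in A$,
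$$\int E_a\,d\pi_1\le\int E_a\,d\pi_2,\qquad \int e^{f/T}E_a\,d\pi_1\ge e^{2\varepsilon/T}\int e^{f/T}E_a\,d\pi_2. \tag{3}$$
In particular, both measures are nonzero. Let $\pi\doteq\pi_1+\pi_2$ and
$$v(a)\doteq T\log\int E_a\,d\pi,\qquad a\in\mathbb R^n.$$
This function is convex and its gradient lies in $\Omega$, so $v\in\mathcal V$.

Fix $a\in A$ and set $\nu_j\doteq E_a\pi_j/\int E_a\,d\pi$. Then $\nu\doteq\nu_1+\nu_2$ is a probability measure. Put
$$m\doteq\nu_1(\Omega),\qquad I_j\doteq\int e^{f/T}d\nu_j,\qquad s\doteq\frac{I_1}{I_1+I_2}.$$
By (3), $m\le1/2$ and $s\ge e^{2\varepsilon/T}/(1+e^{2\varepsilon/T})>1/2$. The Cauchy–Schwarz inequality gives $\int e^{-f/T}d\nu_j\ge\nu_j(\Omega)^2/I_j$. Hence
$$\int e^{f/T}d\nu\int e^{-f/T}d\nu\ \ge\ \frac{m^2}{s}+\frac{(1-m)^2}{1-s}
=1+\frac{(s-m)^2}{s(1-s)}\ \ge\ \frac1{4s(1-s)}\ \ge\ \cosh^2\frac\varepsilon T .$$

Let $X,X'$ be independent with law $\nu$, and put $Y\doteq X-X'$ and $r\doteq\sqrt nL$. By symmetry, the left-hand side above equals $\mathbb E\cosh((f(X)-f(X'))/T)$. Using $\cosh(\sqrt n\,t)-1\ge n(\cosh t-1)$, we obtain
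$$\cosh^2\frac\varepsilon T\le\mathbb E\cosh\frac{L\|Y\|_\infty}T\le\frac1n\sum_{i=1}^n\mathbb E\cosh\frac{rY_i}T .$$
Finally,
$$\mathbb E\cosh(rY_i/T)=\mathbb E e^{rX_i/T}\ \mathbb E e^{-rX_i/T}=\exp\big(\Delta_i^rv(a)/T\big).$$
Thus $\Delta^rv(a)\ge\theta_T(\varepsilon)$. ∎

**Proposition 1.** *Let $A$ be arbitrary, $T\ge0$ and $\varepsilon,L>0$. If $\sqrt nL<\rho(A,\theta_T(\varepsilon))$, then every $L$-Lipschitz function on $\Omega$ is uniformly within $\varepsilon$ of an element of $\mathrm{DLSE}_T(A)$.*

*Proof.* The set $\{v\in\mathcal V:v(0)=0\}$ is compact for pointwise convergence. The closed conditions $\Delta^{\sqrt nL}v(a)\ge\theta_T(\varepsilon)$, $a\in A$, have no common solution in it. Hence the conditions indexed by some finite $A'\subset A$ already have none.

If $T>0$, apply Lemma 3 to $A'$. If $T=0$, choose $\tau>0$ so small that $\theta_\tau(2\varepsilon/3)\ge\varepsilon$ and $\tau\log|A'|\le\varepsilon/3$. Apply Lemma 3 to $A'$ with temperature $\tau$ and accuracy $2\varepsilon/3$, and then use (1). ∎

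### C. The obstruction

The next lemma replaces (1) by an averaged estimate that does not depend on $K$.

**Lemma 4.** *Let $T\ge0$ and let $g\in\mathrm{LSE}_T(A)$ have weights $a_1,\dots,a_K$. Let $\ell_k$ be the largest affine function of slope $a_k$ with $\ell_k\le g$ on $\Omega$. Then*
$$\int_\Omega\big(g-\max_k\ell_k\big)\,d\mu\le nT .$$

*Proof.* For $T=0$ the integrand vanishes. Let $T>0$, put $w_k\doteq g-\ell_k$, and choose $x_k\in\Omega$ with $w_k(x_k)=0$. The functions $\phi_k\doteq\exp((\langle a_k,\cdot\rangle+\beta_k-g)/T)$ sum to one, and $\nabla\phi_k=-\phi_k\nabla w_k/T$.

The field $(x-x_k)\phi_k(x)$ has nonnegative flux out of $\Omega$. Convexity of $w_k$ and the divergence theorem therefore give
$$\int_\Omega\phi_kw_k\,d\mu\le\int_\Omega\phi_k\langle\nabla w_k,x-x_k\rangle\,d\mu\le nT\int_\Omega\phi_k\,d\mu .$$
Sum over $k$ and use $\min_kw_k\le\sum_k\phi_kw_k$. ∎

The *cells* of distinct affine functions $\ell_1,\dots,\ell_K$ are the convex sets
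$$C_k\doteq\{x\in\Omega:\ \ell_k(x)>\ell_l(x)\text{ for all }l\ne k\}.$$
They partition $\Omega$ up to a null set.

**Lemma 5.** *Let $\ell_1,\dots,\ell_K$ be distinct affine functions with slopes $a_k$. Let $v\in\mathcal V$, and let $p_k,q_k\in\partial v(a_k)$ satisfy $\|q_k-p_k\|_\infty\ge\kappa>0$. Let $S_k\subset C_k$ be measurable, and suppose that any two points of $S_k$ on a line parallel to $q_k-p_k$ are at distance less than $\kappa/(5n)$. Then $\mu(\bigcup_kS_k)<1/2$.*

*Proof.* Consider the translates
$$S_k+z_{kj},\qquad z_{kj}\doteq\frac1n\Big(p_k+\frac j5(q_k-p_k)\Big),\qquad j=0,\dots,5.$$
For a fixed $k$ they are disjoint by hypothesis.

Let $k\ne l$, $x\in S_k$ and $y\in S_l$. The definition of the cells gives $\langle a_k-a_l,x-y\rangle>0$. Monotonicity of $\partial v$ gives $\langle a_k-a_l,z_{kj}-z_{lj'}\rangle\ge0$. Hence $x+z_{kj}\ne y+z_{lj'}$.

So all the translates are disjoint. They lie in $(1+1/n)\Omega$, whence $6\sum_k\mu(S_k)\le(1+1/n)^n<3$. ∎

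**Proposition 2.** *Let $v\in\mathcal V$, and suppose that each point of $A$ is within distance $R$ of a point where $v$ has kink at least $\kappa>0$. Then, for all $c>0$, $T\ge0$ and $d\in\mathrm{DLSE}_T(A)$,*
$$\int_\Omega\big|\,c\|x\|_2^2-d(x)\big|\,d\mu\ \ge\ \frac{c\,\kappa^2}{1350\,n^2}-nT-R .$$

*Proof.* Write $d=g-h$. Replace $g$ by the function $\max_k\ell_k$ of Lemma 4. Then move each slope by at most $R$ to a point with kink at least $\kappa$, keeping the constant terms and discarding repetitions. The resulting max-affine function $g^*$ satisfies $\int_\Omega|g-g^*|\,d\mu\le nT+R$.

Choose $p_k,q_k$ as in Lemma 5, and slice the $k$th cell of $g^*$ into chords parallel to $q_k-p_k$. Apply Lemma 5 with $S_k$ the union of the chords shorter than $\kappa/(5n)$. It shows that the remaining chords fill more than half of $\Omega$.

Take one of the remaining chords, parametrized by Euclidean arc length, and let $3s\ge\kappa/(5n)$ be its Euclidean length. On this chord $g^*$ is affine and $h$ is convex. Hence $\psi\doteq c\|\cdot\|_2^2-g^*+h$ satisfies
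$$\psi(t-s)+\psi(t+s)-2\psi(t)\ge2cs^2$$
for $t$ in the middle third. Integrating gives $\int|\psi|\,dt\ge cs^3$. The mean of $|\psi|$ on the chord is thus at least $cs^2/3\ge c\kappa^2/(675n^2)$. Fubini's theorem in each cell completes the proof. ∎

### D. The main result

**Theorem 1 (Müntz theorem for DLSE networks).** *For a nonempty set $A\subset\mathbb R^n$, the following are equivalent.*

*(a) $A$ is universal.*

*(b) For some $T_0<\infty$ and some compact $\mathcal K$ with nonempty interior, $\bigcup_{0\le T\le T_0}\mathrm{DLSE}_T(A)$ is dense in $L^1(\mathcal K)$.*

*(c) $A$ does not lie within bounded distance of a finite union of DC hypersurfaces.*

*(d) $\rho(A,1)=\infty$.*

*Proof.* Clearly (a) implies (b).

Suppose that (b) holds and that $A$ is thin. Restricting to a cube inside $\mathcal K$ and changing variables, we may assume $\mathcal K=\Omega$. By Lemma 1 and Proposition 2, for large $c$ the function $c\|x\|_2^2$ is at positive $L^1$ distance from the union in (b). This contradiction proves (c).

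By Lemma 2, (c) implies (d).

Assume (d). By (2), $\rho(cA,\varepsilon)=\infty$ for all $c,\varepsilon>0$. By Proposition 1, the closure of $\mathrm{DLSE}_T(cA)$ in $C(\Omega)$ contains every Lipschitz function, so it is all of $C(\Omega)$. Thus $\mathrm{DLSE}_T(A)$ is dense in $C(c\,\Omega)$ for every $c>0$. Tietze's extension theorem gives (a). ∎

The following consequences hold because they are evident for the property of not being thin.

**Corollary 1.** *If a universal set is split into finitely many parts, one of the parts is universal. A universal set remains universal when its points are moved by uniformly bounded amounts, for instance when they are rounded to $\mathbb Z^n$.*

Bounded sets are thin. They may nevertheless suffice if one common gain is trained together with the biases.

**Corollary 2 (One trainable gain).** *Fix $T\ge0$. The class $\bigcup_{c>0}\mathrm{DLSE}_T(cA)$ is dense in $C(\mathcal K)$ for every compact $\mathcal K$ if and only if $A$ is not contained in a finite union of DC hypersurfaces.*

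*Proof.* Suppose that $A$ is contained in such a union, and take $v,\kappa$ from Lemma 1. The function $c\,v(\cdot/c)$ has kink at least $\kappa$ on $cA$. So Proposition 2 applies to every $cA$, with $R=0$ and the same $\kappa$, and density fails.

Conversely, suppose that density fails. The class is invariant under dilations of $x$, so density fails on $\Omega$. By Proposition 1 and (2), there is $r$ with $\rho(cA,1)<r$ for all $c$. Apply Lemma 2 to $cA$ and rescale. Each point of $A$ is then within $r/c$, along the corresponding axis, of one of at most $4nr$ graphs $a_i=G_1(a')-G_2(a')$, where $G_1,G_2$ are convex and $2r$-Lipschitz.

Let $c\to\infty$ along a subsequence for which the number of graphs and their axes are constant, each $G_j-G_j(0)$ converges locally uniformly, and each offset $G_1(0)-G_2(0)$ converges in $[-\infty,\infty]$. Every point of $A$ lies on one of the limiting graphs with finite offset. ∎

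**Example 1 (Products).** The set $A_1\times\dots\times A_n$ is universal if and only if every factor is unbounded. If one factor is bounded, the product lies near a hyperplane. Otherwise, suppose that $\Delta^rv\ge1$ on the product, with $v\in\mathcal V$, and choose in each factor $m$ points more than $2r$ apart. Along a line of the resulting grid in direction $e_i$, the values of $\Delta_i^rv$ sum to at most $2r$. Hence $m^n\le2rn\,m^{n-1}$, which is false for large $m$.

Taking $A=\mathbb Q^n$ and perturbing the biases recovers the universal approximation theorem of [1].

**Example 2 (Large and sparse sets).** The boundary of a convex set is never universal. Indeed, the Euclidean distance to the set belongs to $\mathcal V$ and has kink at least $1/\sqrt n$ on the boundary.

A thin set has only $O(R^{n-1})$ unit-separated points in a ball of radius $R\ge1$. Every set that violates this bound is therefore universal.

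For $n\ge2$, the limit directions at infinity of a thin set lie on finitely many graphs of differences of recession functions, so they form a null subset of the sphere. Hence every sequence that tends to infinity with dense directions is universal, however fast it grows.

**Example 3 (A curvature threshold).** Let $0<\alpha<1$, $\beta>0$ and $\varphi(t)\doteq t^\alpha\sin t^\beta$. The curve $A=\{(t,\varphi(t)):t\ge1\}$ is universal if and only if $\alpha+2\beta\ge1$.

To see this, note that
$$\varphi''(t)=-\beta^2t^{\alpha+2\beta-2}\big(\sin t^\beta+O(t^{-\beta})\big).$$
If $\alpha+2\beta<1$, then $\varphi''$ is integrable, so $A$ lies on a DC hypersurface.

Conversely, suppose that $A$ is thin, and apply Lemmas 1 and 2. Since $\varphi(t)=o(t)$, the hypersurfaces with axis $e_1$ serve only a bounded part of $A$. So, for large $t$, the value $\varphi(t)$ is within $r$ of one of $\psi_1(t),\dots,\psi_m(t)$, where each $\psi_l'$ has finite total variation.

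The interval on which $t^\beta-2\pi j\in[\pi/4,3\pi/4]$ has length $\lambda_j\asymp j^{1/\beta-1}$. For large $j$ we have $-\varphi''\asymp j^{\alpha/\beta}/\lambda_j^2$ on it. Among $2m+1$ equally spaced points spanning this interval, three use the same $\psi_l$. Comparing the two chord slopes shows that $\psi_l'$ varies on the interval by at least $(c_1j^{\alpha/\beta}-c_2)/\lambda_j$, with $c_1,c_2>0$ independent of $j$. Hence $\sum_jj^{1+(\alpha-1)/\beta}<\infty$, that is, $\alpha+2\beta<1$.

## IV. Approximation rates for arbitrary weight sets

Let $L_T(A,\varepsilon)$ be the supremum of the numbers $L$ such that every $L$-Lipschitz function on $\Omega$ is uniformly within $\varepsilon$ of an element of $\mathrm{DLSE}_T(A)$.

**Theorem 2 (Two-sided rate).** *For every nonempty $A\subset\mathbb R^n$, every $\varepsilon>0$ and every $T\in[0,\varepsilon]$,*
$$\frac{\rho(A,\varepsilon)}{2\sqrt n}\ \le\ L_T(A,\varepsilon)\ \le\ 1440\,n^6\,\rho(A,\varepsilon).$$

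*Proof.* The function $t^{-1}\log\cosh t$ increases on $(0,\infty)$, and $\log\cosh1>1/4$. Hence $\theta_T(\varepsilon)\ge\varepsilon/2$ for $T\le\varepsilon$. The first inequality now follows from Proposition 1 and (2).

For the second, assume that $\rho(A,\varepsilon)$ is finite and let $r>\rho(A,\varepsilon)$. By Lemma 2, there is $\tilde v\in\mathcal V$ such that each $a\in A$ is within $r$ of a point $a^*$ with kink at least $\kappa\doteq\varepsilon/(2nr)$. Define
$$\eta\doteq\frac\kappa{10n},\qquad c\doteq\frac{2(n+1)^2(2n+7)\,\varepsilon}{\eta^2},\qquad f(x)\doteq c\sum_{i=1}^n\operatorname{dist}(x_i,\eta\mathbb Z)^2 .$$
Then $r\eta\le\varepsilon$, and $f$ is Lipschitz with constant
$$cn\eta=40n^3(n+1)^2(2n+7)\,r\le1440\,n^6r .$$
Suppose that $|g-h-f|\le\varepsilon$ on $\Omega$, with $g,h\in\mathrm{LSE}_T(A)$. It suffices to derive a contradiction. Take $\ell_k$ as in Lemma 4, put $w_k\doteq g-\ell_k\ge0$, and choose $\xi_k\in\Omega$ with $w_k(\xi_k)=0$.

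*Step 1: each $w_k$ grows quickly.* Let $x\in\Omega$ with $\|x-\xi_k\|_\infty=\eta$. On the open segment from $\xi_k$ to $x$, each nonconstant coordinate meets $\eta(\mathbb Z+\frac12)$ at most once. So there is a subsegment $[y,z]$, of length at least $\eta/(n+1)$, on which $f-c\|\cdot\|_2^2$ is affine. Let $u$ be its midpoint, and let $y$ be the endpoint nearer to $\xi_k$. Then
$$f(y)+f(z)-2f(u)=\tfrac c2\|y-z\|_2^2\ge(2n+7)\varepsilon .$$
Since $h$ is convex and $|g-h-f|\le\varepsilon$, the same second difference of $g$, and hence of $w_k$, is at least $(2n+3)\varepsilon$. Moreover $0\le w_k(y)\le w_k(u)\le w_k(z)\le w_k(x)$. It follows that $w_k(x)\ge(2n+3)\varepsilon$. By convexity,
$$w_k(x)\ge(2n+3)\,\varepsilon\,\frac{\|x-\xi_k\|_\infty}\eta\qquad\text{for all }x\in\Omega\text{ with }\|x-\xi_k\|_\infty\ge\eta. \tag{4}$$

*Step 2: moving the slopes onto the kinks.* By Lemma 4 and Markov's inequality, the set
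$$S\doteq\{x\in\Omega:\ \min_jw_j(x)\le2n\varepsilon\}$$
has measure at least $1/2$. Define
$$\ell_k^*(x)\doteq\ell_k(x)+\langle a_k^*-a_k,\,x-\xi_k\rangle .$$
Let $x\in S$, and choose $j$ with $w_j(x)\le2n\varepsilon$. By (4), $\|x-\xi_j\|_\infty<\eta$, so
$$g(x)-\ell_j^*(x)\le2n\varepsilon+r\eta\le(2n+1)\varepsilon .$$
On the other hand, if $\|x-\xi_k\|_\infty\ge\eta$, then (4) gives
$$g(x)-\ell_k^*(x)\ge\Big(\frac{(2n+3)\varepsilon}\eta-r\Big)\|x-\xi_k\|_\infty\ge(2n+2)\varepsilon .$$
Thus, at a point $x\in S$, the function $\ell_k^*$ can be maximal only if $\|x-\xi_k\|_\infty<\eta$.

*Step 3: counting volume.* Discard repetitions among the $\ell_k^*$, and let $S_k$ be the intersection of $S$ with the cell of $\ell_k^*$. By Step 2, any two points of $S_k$ are at distance less than $2\eta=\kappa/(5n)$. Lemma 5, applied to $\tilde v$, gives $\mu(S)<1/2$. This is the required contradiction. ∎

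The bending radius can be bounded below by counting points.

**Proposition 3.** *Suppose that $A$ contains $N$ points, at mutual $\|\cdot\|_\infty$-distance at least $s$, in an axis-parallel cube of side $R\ge s$. Then*
$$\rho(A,\varepsilon)\ge\min\Big\{s,\ \frac{\varepsilon N}{4n(n+1)^2}\Big(\frac s{3R}\Big)^{n-1}\Big\}.$$

*Proof.* Let $\Delta^rv\ge\varepsilon$ on $A$, with $v\in\mathcal V$ and $r\le s$. Then $\Delta^sv\ge\varepsilon s/r$ on $A$. Round each of the $N$ points $a$ down to a point $b\in s\mathbb Z^n$. The rounded points are distinct.

Put $t\doteq(n+1)s$. After subtraction of an affine function supporting $v$ at $b$, the function $v$ takes values in $[0,\Delta^tv(b)]$ on the $\|\cdot\|_1$-ball of radius $t$ about $b$. This ball contains $a$ and $a\pm se_i$. Hence $\Delta^sv(a)\le2\Delta^tv(b)$.

Along a lattice line in direction $e_i$, the sum of $\Delta_i^tv$ splits into $n+1$ telescoping sums, each at most $2t$. In each direction, at most $(3R/s)^{n-1}$ lattice lines contain a rounded point. Therefore
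$$N\varepsilon s/r\le4n(n+1)\,t\,(3R/s)^{n-1},$$
which gives the claim. ∎

## V. Positive functions on the positive orthant

A *posynomial with exponents in $A$* is a finite sum $\psi(z)=\sum_kc_kz^{a_k}$ with $c_k>0$ and $a_k\in A$. Ratios of posynomials are subtraction-free expressions in the monomials $z^a$. We measure their accuracy by the relative error used in [1].

**Theorem 3 (Müntz theorem for ratios of posynomials).** *Let $\mathcal R\subset\mathbb R_{>0}^n$ be compact with nonempty interior. The set $A$ is not thin if and only if, for every continuous $F:\mathcal R\to\mathbb R_{>0}$ and every $\tilde\varepsilon>0$, there are posynomials $\psi,\psi'$ with exponents in $A$ such that*
$$\frac{|F-\psi/\psi'|}{\min(F,\psi/\psi')}\le\tilde\varepsilon\quad\text{on }\mathcal R .$$

*Proof.* The inequality is equivalent to $|\log F-\log\psi+\log\psi'|\le\log(1+\tilde\varepsilon)$. In the variable $x=\log z$, the stated property is thus the density of $\mathrm{DLSE}_1(A)$ in $C(\log\mathcal R)$. This follows from condition (a) of Theorem 1 and implies condition (b). ∎

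## VI. Application: networks with frozen random weights

Fix $T>0$ and a finite set $A$. A network in $\mathrm{DLSE}_T(A)$ fits data $(x_j,y_j)$ within $\varepsilon$ exactly when
$$e^{(y_j-\varepsilon)/T}Q(x_j)\le P(x_j)\le e^{(y_j+\varepsilon)/T}Q(x_j)\quad\text{for all }j,$$
where $P=\sum_ap_aE_a$ and $Q=\sum_aq_aE_a$, with $p_a,q_a\ge0$ and $\sum_aq_a=1$. These constraints are linear in $(p,q)$. The best uniform fit can therefore be approached by linear programming and bisection on $\varepsilon$. The next result shows that the weights can be drawn at random.

**Corollary 3.** *Let $\zeta_1,\dots,\zeta_K$ be independent samples from a density that is bounded below by a positive constant on some cube. There are $c,C>0$, depending only on $n$ and the density, such that the following holds with probability at least $1-e^{-cK}$. For all $L>0$, $\sigma\ge CLK^{1/n}$ and $0\le T\le CLK^{-1/n}$, every $L$-Lipschitz function on $\Omega$ is uniformly within $CLK^{-1/n}$ of an element of $\mathrm{DLSE}_T(\{\sigma\zeta_1,\dots,\sigma\zeta_K\})$.*

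*Conversely, for every set $A$ of $K$ weights and every $T\ge0$, some $L$-Lipschitz function is at uniform distance at least $LK^{-1/n}$ from $\mathrm{DLSE}_T(A)$.*

*Proof.* We may take the cube to be axis-parallel. Let $m\doteq\lceil K^{1/n}\rceil$. Divide the cube into $(2m)^n$ equal subcubes, and keep the $m^n$ whose indices are all even. Each of them contains a sample with probability bounded below independently of $K$. Changing one sample changes the number of occupied subcubes by at most one. By McDiarmid's inequality, at least $c_1K$ of the kept subcubes are occupied, with probability at least $1-e^{-cK}$.

On this event, Proposition 3 with $R/s=2m$ gives
$$\rho(\{\sigma\zeta_k\}_k,\varepsilon)\ge c_2\min\{\sigma K^{-1/n},\ \varepsilon K^{1/n}\}.$$
Take $C>2\sqrt n/c_2$ and $\varepsilon=CLK^{-1/n}$, and apply Theorem 2.

For the converse, choose $K+1$ grid points $x_j\in\Omega$ at mutual distance at least $2K^{-1/n}$. Any assignment of the values $\pm LK^{-1/n}$ to these points extends to an $L$-Lipschitz function. If all these functions could be approximated with smaller error, the networks would realize every strict sign pattern on the $x_j$. By (1), we may assume that this happens at one temperature $T>0$. The sign of a network is then the sign of $P-Q$, which lies in a space of dimension at most $K$. Such a space cannot realize all sign patterns on $K+1$ points. ∎

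## VII. Conclusions

DLSE networks with weights in $A$, and ratios of posynomials with exponents in $A$, are universal approximators exactly when $A$ does not stay within bounded distance of finitely many DC hypersurfaces. The bending radius turns this criterion into a two-sided estimate for every set of weights.

The density theorem holds at every fixed temperature. The two-sided estimate is proved for $T\le\varepsilon$; for $T>\varepsilon$ we have only the sufficient condition of Proposition 1. We have not tried to optimize the powers of $n$ in Theorem 2.
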